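\documentclass[journal,onecolumn,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cM}{\mathsf{M}}
\newcommand{\cR}{\mathsf{R}}
\newcommand{\cU}{\mathsf{U}}
\newcommand{\cK}{\mathsf{K}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\II}{\mathsf{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bg}{\bm{g}}
\newcommand{\rMI}{\rho^{(\mathsf{MI})}}
\newcommand{\rWIL}{\rho^{(\mathsf{WIL})}}
\newcommand{\kl}[2]{d\bigl(#1\,\big\|\,#2\bigr)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

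\begin{document}

\title{Weakly-Private Information Retrieval With Asymptotically Optimal Access Complexity and Subpolynomial Upload Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{weakly-private information retrieval} (\emph{WPIR}), a user accepts some leakage on the identity of the requested file in return for a cheaper retrieval. This work studies how far the access complexity and the upload cost can be reduced together, for one-round schemes with a fixed number $n$ of noncolluding servers that each store $\cM\to\infty$ uncoded files. At a mutual information or worst-case leakage of $\alpha\log_2\cM$ bits, $0<\alpha<1/n$, the least access complexity is $\Theta(\cM^{1-n\alpha})$ symbols per retrieved symbol, whereas partitioning needs $\cM^{1-\alpha}$. We construct schemes that attain this minimum asymptotically, including its leading constant, and upload only $\cM^{o(1)}$ bits. Their rate is $\cM^{-o(1)}$ for $n\le3$ and $1/n$ for $n\ge4$. Under worst-case leakage, the construction is also asymptotically access-optimal at every rate $\beta/n$ with integer $1\le\beta\le(\sqrt n-1)^2$. Lastly, we prove that every constant-rate scheme, linear or not, whose access complexity is $O(\cM^{1-n\alpha})$ per retrieved symbol at this leakage must upload $\Omega(\log^{3/2}\cM)$ bits.
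\end{abstract}

\section{Introduction}

Private information retrieval (PIR), which goes back to Chor \emph{et al.}~\cite{CGKS}, lets a user obtain one of $\cM$ files from $n$ noncolluding servers while hiding its index from each of them. The best download rate was found by Sun and Jafar~\cite{SJ}, and it is attained with an upload linear in $\cM$~\cite{TSC}. At lower rates the upload can be far smaller. Matching vector families give subpolynomial communication~\cite{Yek,Efr,DG}, and a recent two-server protocol communicates only $2^{O((\log\log\cM)^2)}$ bits~\cite[Thm.~22]{QP}. General lower bounds remain logarithmic (see~\cite{WdW} and~\cite[Sec.~5.1]{QP}). The number of symbols that the servers read, called the access complexity~\cite{ZYES}, admits no such savings. Under perfect privacy it is at least the size of the database~\cite{BIM}, unless the database is preprocessed~\cite{BIM,HR} or the user holds hints~\cite{CK}.

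Lin, Kumar, Rosnes, Graell i Amat, and Yaakobi~\cite{WPIR,WPIRj} introduced \emph{weakly-private} information retrieval (WPIR). They measured leakage by mutual information (MI) and by worst-case information leakage (WIL), and showed that leakage improves the rate, the upload cost, and the access complexity. Relaxations based on differential privacy appear in~\cite{TDG,STL}. The later schemes and converse bounds in~\cite{WPIRj,QZTL,ZHZT,ASPK} are mainly concerned with the rate.

For the other two costs, \cite{WPIR} offers two methods. Suppose that the leakage is $\alpha\log_2\cM$ bits. The \emph{partition scheme} runs a PIR protocol on a block of $\cM^{1-\alpha}$ files. It inherits the small upload of the best PIR protocols, but it reads at least as much data as the block holds. \emph{Scheme~1} sends sparse random queries. With two servers and the MI metric it reads only about $\cM^{1-2\alpha}$ files, but it has to name all of them, so its upload is polynomial in $\cM$.

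This paper shows that the least possible access complexity is compatible with a subpolynomial upload. For fixed $n$ and $\cM\to\infty$, we prove the following.
\begin{itemize}
\item An elementary bound (Theorem~\ref{thm:access}) relates the access complexity to the leakage and, under WIL, to the rate. At leakage $\rho$ it requires at least $e^{-1}2^{-n\rho}\,\cM$ accessed symbols per retrieved symbol.
\item Our main result (Theorem~\ref{thm:main} and Corollary~\ref{cor:opt}) is a scheme that meets this bound asymptotically, for all $\rho\le\alpha\log_2\cM$ with $\alpha<1/n$, and uploads $2^{O(\sqrt{\log\cM\log\log\cM})}$ bits. For $n\ge4$, every server returns a single symbol, and the WIL bound is met at each rate $\beta/n$ with integer $1\le\beta\le(\sqrt n-1)^2$.
\item A logarithmic upload is impossible (Theorem~\ref{thm:upload}). At leakage $\alpha\log_2\cM$, $0<\alpha<1/n$, a constant rate and an access complexity within a constant factor of the overall minimum force an upload of $\Omega(\log^{3/2}\cM)$ bits.
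\end{itemize}
To our knowledge, no earlier WPIR scheme reaches the optimal access exponent in this range with a subpolynomial upload.

Several ingredients are borrowed. We use the matching vectors of Grolmusz~\cite{Gro}, and shift a random query along such a vector as in~\cite{Yek,Efr,DG}. Our single-symbol decoder extends the alternating sum of the cube scheme in~\cite{CGKS}, and is related to the four-server distributed point functions of~\cite{BGIK}. Our long answers follow~\cite{DG} in the simplified form of~\cite{ABL}. Giving one server a sparse set that contains the requested file, and another a punctured copy, is the idea behind offline/online PIR~\cite{CK}, whose information-theoretic versions are studied in~\cite{ISW,SWZ}. The new step is to let the matching vectors decide \emph{which} symbols are read, through two hash values either of which suffices to remove the requested file from a query.

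Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:access} bounds the access complexity. The scheme is constructed in Section~\ref{sec:scheme}, and the bound on the upload cost is proved in Section~\ref{sec:upload}. Section~\ref{sec:comparison} compares the scheme with earlier ones.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

We write $[a]=\{1,\ldots,a\}$ and $[a:b]=\{a,\ldots,b\}$. Logarithms are binary. Entropy and MI are denoted by $\HH$ and $\II$. The binary divergence is
\[
\kl{a}{p}=a\log\frac ap+(1-a)\log\frac{1-a}{1-p}.
\]
It is jointly convex, and on $\{a\ge p\}$ it increases with $a$ and decreases with $p$.

\subsection{System Model}

Each of $n\ge2$ noncolluding servers stores the files $\bX^{(m)}=(X^{(m)}_1,\ldots,X^{(m)}_\beta)$, $m\in[\cM]$, in uncoded form. The symbols are independent and uniform over a finite field $\F$. We put $X^{(m)}_0=0$. The requested index $M$ is uniform on $[\cM]$. The following is the model of~\cite{WPIR}, with answer lengths determined by the queries as in~\cite{WPIRj}.

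\begin{definition}
In an $(\cM,n)$ information retrieval (IR) scheme, the user generates discrete queries $\bQ_1,\ldots,\bQ_n$ from $M$ and private randomness, independently of the files. A query $\bq$ to server $l$ determines a set of stored symbols that the server reads, a length $L_l(\bq)$, and a function that maps the symbols read to an answer $\bA_l\in\F^{L_l(\bq)}$. The file $\bX^{(M)}$ must be a function of $M$, the queries, and the answers.
\end{definition}

\subsection{Metrics of Information Leakage}

For a query of positive probability, let $\rho_l(\bq)=\log\cM-\HH(M\,|\,\bQ_l=\bq)$. This is the divergence of the posterior of $M$ from the uniform distribution. The two metrics of~\cite{WPIR} are
\[
\rMI=\frac1n\sum_{l=1}^n\II(M;\bQ_l)=\frac1n\sum_{l=1}^n\E[\rho_l(\bQ_l)],\qquad
\rWIL=\max_{l,\bq}\rho_l(\bq).
\]
Clearly, $\rMI\le\rWIL$.

\subsection{Rate, Upload Cost, and Access Complexity}

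Let $f_l(\bq,m)\in[0,1]$ be the fraction of the symbols of file $m$ that server $l$ reads on query $\bq$. The rate, upload cost, and access complexity are
\[
\cR=\frac{\beta}{\sum_l\E[L_l(\bQ_l)]},\qquad
\cU=\sum_l\HH(\bQ_l),\qquad
\Delta=\beta\sum_l\sum_m\E[f_l(\bQ_l,m)].
\]
As in~\cite{WPIR}, $\Delta$ counts the file symbols that are read. It does not count the computation that identifies them.

\section{A Lower Bound on the Access Complexity}
\label{sec:access}

We first determine the target for our construction. At zero leakage, the following theorem gives the bound $\Delta\ge\beta\cM$ of~\cite{BIM}.

\begin{theorem}
\label{thm:access}
Every $(\cM,n)$ IR scheme with $\Delta\le\delta\beta\cM$, $0<\delta\le1$, satisfies
\[
\rMI\ge\kl{1/n}{\delta/n}\qquad\text{and}\qquad\rWIL\ge\kl{\cR}{\cR\delta}.
\]
\end{theorem}

\begin{proof}
Let $\xi_l(\bq,m)$ be the entropy of the answer of server $l$ to $\bq$, given all files other than file $m$, divided by $\beta\log|\F|$. Then $\xi_l(\bq,m)\le\min\{f_l(\bq,m),L_l(\bq)/\beta\}$. Since the answers determine the requested file,
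\begin{equation}
\label{eq:cover}
\sum_l f_l(\bQ_l,M)\ge\sum_l\xi_l(\bQ_l,M)\ge1
\end{equation}
with probability one.

Take any weights $h_l(\bq)\ge\max_m\xi_l(\bq,m)$, and put $W=\sum_l\E[h_l(\bQ_l)]$. If $h_l(\bq)>0$, let $a_l(\bq)$ and $p_l(\bq)$ be the means of $\xi_l(\bq,\cdot)/h_l(\bq)$ under the posterior and the uniform distribution, respectively. Data processing, through the channel that maps $m$ to a bit of mean $\xi_l(\bq,m)/h_l(\bq)$, gives $\rho_l(\bq)\ge\kl{a_l(\bq)}{p_l(\bq)}$.

Now average over $(l,\bq)$ with weights $P_{\bQ_l}(\bq)h_l(\bq)/W$. The average of $a_l(\bq)$ is at least $1/W$ by~\eqref{eq:cover}, and that of $p_l(\bq)$ is at most $\delta/W$. By convexity and monotonicity,
\[
\frac1W\sum_l\E[h_l(\bQ_l)\rho_l(\bQ_l)]\ge\kl{1/W}{\delta/W}.
\]
The choice $h_l=1$ has $W=n$ and gives the first bound. The choice $h_l=L_l/\beta$ has $W=1/\cR$ and gives the second.
\end{proof}

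For $0<\theta<1$ and $\rho\ge0$, let $\delta_\theta(\rho)$ be the solution $\delta\in(0,1]$ of $\kl{\theta}{\theta\delta}=\rho$. The first term of this divergence is $\theta\log(1/\delta)$, and the second lies in $[-\theta\log e,0]$. Hence,
\begin{equation}
\label{eq:delta}
e^{-1}2^{-\rho/\theta}\le\delta_\theta(\rho)\le2^{-\rho/\theta}.
\end{equation}

\section{The $(\cM,n)$ Graph Scheme}
\label{sec:scheme}

We begin with a four-server example that has a polynomial upload but shows the mechanism.

\begin{example}
\label{ex:square}
Let $\beta=1$, let $\cM$ be a square, and index the files by pairs $x=(x_1,x_2)\in[\sqrt\cM]^2$. A query is a pair of functions $h,h'\colon[\sqrt\cM]\to[B]$, where $B\ge4$. The server returns the sum of the files $x$ with $h(x_1)=h'(x_2)$.

To retrieve $m=(m_1,m_2)$, the user draws uniform $h,h'$ and three uniform distinct values $y,y',y''\in[B]$. Resetting $h(m_1)$ to $y$ and to $y'$ gives $h_1$ and $h_2$. Resetting $h'(m_2)$ to $y$ and to $y''$ gives $h'_1$ and $h'_2$. The four queries $(h_i,h'_j)$ are sent in random order. Let $A_{ij}$ be the answers.

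File $m$ occurs only in $A_{11}$. Whether a file $x\ne m$ occurs in $A_{ij}$ does not depend on $i$ if $x_1\ne m_1$, and does not depend on $j$ if $x_2\ne m_2$. Thus,
\[
A_{11}-A_{12}+A_{22}-A_{21}=X^{(m)}_1 .
\]
Each query is uniform, except that the event $h(m_1)=h'(m_2)$ has probability $1/4$ instead of $1/B$. So $\rMI\le\kl{1/4}{1/B}$ and $\Delta=1+4(\cM-1)/B$, which is within one symbol of Theorem~\ref{thm:access}.
\end{example}

The example needs two hash functions that can be reset at $m$, such that every other file keeps at least one of its two values. Matching vectors provide such functions with much shorter descriptions. Let $\K'$ be the prime subfield of $\F$, and let $\K\in\{\mathrm{GF}(2),\mathrm{GF}(3)\}$ be different from $\K'$.

\begin{lemma}
\label{lem:mv}
For fixed $\F$, there are $k=2^{O(\sqrt{\log\cM\log\log\cM})}$ and vectors $\bu_m,\bv_m\in\K^k$ and $\bu'_m,\bv'_m\in(\K')^k$, $m\in[\cM]$, such that $\ip{\bu_m}{\bv_m}=1$, $\ip{\bu'_m}{\bv'_m}=1$, and
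\begin{equation}
\label{eq:mv}
\ip{\bu_m}{\bv_x}=0\quad\text{or}\quad\ip{\bu'_m}{\bv'_x}=0\qquad\text{for all }x\ne m.
\end{equation}
\end{lemma}

\begin{proof}
We use the following theorem of Grolmusz~\cite{Gro}, in the form of~\cite[Thm.~2.6, arXiv version]{DG}. For fixed distinct primes $p_1,p_2$, there are $\exp(\Omega(\log^2k_0/\log\log k_0))$ pairs of vectors $\bm a_m,\bm b_m\in\mathbb{Z}_{p_1p_2}^{k_0}$ such that $\ip{\bm a_m}{\bm b_m}=0$, while for $x\ne m$ the product $\ip{\bm a_m}{\bm b_x}$ is nonzero and is congruent to $0$ or $1$ modulo each prime. Take $p_1=|\K|$ and $p_2=|\K'|$, and reduce the vectors $(1,-\bm a_m)$ and $(1,\bm b_m)$ modulo each prime.
\end{proof}

\subsection{Query Generation}

Fix $n$, $\F$, a file size $\beta\in[n-1]$, and $\gamma\in(0,1)$. Implied constants in this section depend only on these, and $\cM$ is sufficiently large. Let $\cM^{\gamma-1}\le\delta\le1$, and put
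\[
\theta=\frac\beta n,\qquad N=\lceil\log^2\cM\rceil,\qquad\epsilon=\frac1N,\qquad B=\Bigl\lceil\frac{nN}\delta\Bigr\rceil,\qquad p=\frac{\beta N}B .
\]
Then $(1-\epsilon)\theta\delta\le p\le\theta\delta$.

Let $\Phi$ be the set of maps $\phi\colon[B]\to[0:\beta]$ that take each nonzero value exactly $N$ times. Each such map has $B-\beta N\ge N\ge n$ zeros, and $|\Phi|\le B^{\beta N}$. Put $t=\lceil\log(NB^{\beta N})\rceil=O(\log^3\cM)$. Fix maps $\psi\colon\K^t\to\Phi$ and $\psi'\colon(\K')^t\to[B]$ whose fibers are as equal in size as possible. The average fiber has at least $N$ elements, so every fiber is within a factor $1\pm\epsilon$ of the average.

The query alphabet is $\mathcal Q=\K^{t\times k}\times(\K')^{t\times k}$. Given public offsets $\bc_x\in\K^t$ and $\bc'_x\in(\K')^t$, $x\in[\cM]$, a query $\bq=(\bZ,\bZ')$ defines the \emph{selector}
\begin{equation}
\label{eq:selector}
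\sigma_{\bq}(x)=\phi(y),\qquad\text{where }\phi=\psi(\bZ\bv_x+\bc_x),\quad y=\psi'(\bZ'\bv'_x+\bc'_x).
\end{equation}
The server reads symbol $\sigma_{\bq}(x)$ of each file in $\mathcal T(\bq)=\{x\colon\sigma_{\bq}(x)\ne0\}$, and nothing else.

\begin{lemma}
\label{lem:offsets}
The offsets can be chosen so that $|\mathcal T(\bq)|=(1+O(\epsilon))p\cM$ for every $\bq\in\mathcal Q$.
\end{lemma}

\begin{proof}
Draw all offsets independently and uniformly. For fixed $\bq$, the events $x\in\mathcal T(\bq)$ are independent, with probabilities between $(1-\epsilon)^2p$ and $(1+\epsilon)^2p$. By the Chernoff bound, $|\mathcal T(\bq)|$ is within a factor $1\pm\epsilon$ of its mean, except with probability $2\exp(-\Omega(\epsilon^2p\cM))\le\exp(-\cM^{\gamma/2})$. Since $\log|\mathcal Q|=O(tk)=\cM^{o(1)}$, a union bound completes the proof.
\end{proof}

We fix such offsets as part of the scheme. They depend neither on the files nor on the request.

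We also fix a simple bipartite graph with $n$ edges, and call the vertices on its two sides \emph{rows} and \emph{columns}. Each edge $e$ has a label $\lambda(e)\in[0:\beta]$. Every nonzero label is used once, and the other $n-\beta$ edges have label $0$. To retrieve file $m$, the user takes the following steps, with fresh randomness for every choice.
\begin{enumerate}
\item Assign distinct values $y_j\in[B]$ to the columns $j$, uniformly at random.
\item For each row $i$, draw $\phi_i$ uniformly among the maps in $\Phi$ with $\phi_i(y_j)=\lambda(i,j)$ for all edges $(i,j)$. Such maps exist because every value is taken at least $n$ times.
\item Draw uniform $\bg_i\in\psi^{-1}(\phi_i)$ for each row, and uniform $\bg'_j\in(\psi')^{-1}(y_j)$ for each column.
\item Draw a uniform $(\bZ_0,\bZ'_0)\in\mathcal Q$, and set
\begin{equation}
\label{eq:reset}
\bZ_i=\bZ_0+(\bg_i-\bc_m-\bZ_0\bv_m)\bu_m^{\mathsf T},\qquad
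\bZ'_j=\bZ'_0+(\bg'_j-\bc'_m-\bZ'_0\bv'_m)(\bu'_m)^{\mathsf T}.
\end{equation}
\item Assign the edges to the servers by a uniform bijection, and send $(\bZ_i,\bZ'_j)$ to the server of edge $(i,j)$. The server is not told its edge.
\end{enumerate}

Write $\sigma_e$ for the selector of edge $e$. By~\eqref{eq:reset}, $\bZ_i\bv_m+\bc_m=\bg_i$, and $\bZ_i\bv_x=\bZ_0\bv_x$ whenever $\ip{\bu_m}{\bv_x}=0$. The same holds for the columns. This gives three properties.
\begin{itemize}
\item[(P1)] $\sigma_e(m)=\lambda(e)$ for every edge $e$.
\item[(P2)] If $\ip{\bu_m}{\bv_x}=0$, then $\sigma_e(x)$ depends only on the column of $e$.
\item[(P3)] If $\ip{\bu'_m}{\bv'_x}=0$, then $\sigma_e(x)$ depends only on the row of $e$.
\end{itemize}

\begin{lemma}
\label{lem:leak}
For every server $l$ and every $\bq\in\mathcal Q$, we have $\rho_l(\bq)=\kl{\theta}{\theta\delta}+O(1/\log\cM)$.
\end{lemma}

\begin{proof}
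Fix $m$ and an edge $(i,j)$ with label $s$. Steps 1 and 2 are invariant under permutations of $[B]$, and these act transitively on the pairs $(\phi,y)$ with $\phi(y)=s$. Hence $(\phi_i,y_j)$ is uniform on these pairs. They form a fraction $p/\beta$ of $\Phi\times[B]$ if $s\ne0$, and a fraction $1-p$ if $s=0$.

The map $\bZ\mapsto\bZ-\bZ\bv_m\bu_m^{\mathsf T}$ is a linear projection onto $\{\bZ\colon\bZ\bv_m=\bm0\}$, and similarly over $\K'$. So, given $(\bg_i,\bg'_j)$, the query of the edge is uniform among those with $\bZ\bv_m+\bc_m=\bg_i$ and $\bZ'\bv'_m+\bc'_m=\bg'_j$. The number of these queries does not depend on $(\bg_i,\bg'_j)$.

Server $l$ receives each nonzero label with probability $1/n$, and label $0$ with probability $1-\theta$. Taking the fiber sizes of $\psi$ and $\psi'$ into account, we obtain
\[
\Pr[\bQ_l=\bq\,|\,M=m]=\frac{1+O(\epsilon)}{|\mathcal Q|}\,w_{\bq}(m),\qquad
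w_{\bq}(m)=\begin{cases}\theta/p&\text{if }m\in\mathcal T(\bq),\\(1-\theta)/(1-p)&\text{otherwise.}\end{cases}
\]
By Lemma~\ref{lem:offsets} and $p\le1-1/n$, the average of $w_{\bq}$ over $[\cM]$ is $1+O(\epsilon)$. The posterior of $m$ is therefore $(1+O(\epsilon))w_{\bq}(m)/\cM$, and it gives mass $\theta+O(\epsilon)$ to $\mathcal T(\bq)$. Thus,
\[
\rho_l(\bq)=(\theta+O(\epsilon))\log\frac\theta p+(1-\theta+O(\epsilon))\log\frac{1-\theta}{1-p}+O(\epsilon)=\kl{\theta}{p}+O(\epsilon\log\cM).
\]
Replacing $p$ by $\theta\delta$ changes the divergence by $O(\epsilon)$.
\end{proof}

\subsection{Answer Construction}

\subsubsection{Single-Symbol Answers}
Suppose that $\beta\le(\sqrt n-1)^2$, and let $\nu=\lceil2\sqrt n\rceil$. Then $\nu-1\le n-\beta$. The complete bipartite graph with $\lfloor\nu/2\rfloor$ rows and $\lceil\nu/2\rceil$ columns has $\lfloor\nu^2/4\rfloor\ge n$ edges. We take a spanning tree of it together with $n-\nu+1\ge\beta$ further edges, and place the nonzero labels outside the tree. The answer to $\bq$ is
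\[
A=\sum_{x\in\mathcal T(\bq)}X^{(x)}_{\sigma_{\bq}(x)}\in\F .
\]

For $s\in[\beta]$, the edge $e_1$ with label $s$ closes an even cycle $e_1,e_2,\ldots,e_{2b}$ with the tree. The user computes
\begin{equation}
\label{eq:decode}
\sum_{a=1}^{2b}(-1)^{a-1}A_{e_a}=\sum_{x\in[\cM]}\sum_{a=1}^{2b}(-1)^{a-1}X^{(x)}_{\sigma_{e_a}(x)}.
\end{equation}
Each vertex of the cycle meets two of its edges, and these have opposite signs. For $x\ne m$, condition~\eqref{eq:mv} makes (P2) or (P3) applicable, so the inner sum cancels in pairs, either at the columns or at the rows. By (P1), the inner sum for $x=m$ is $X^{(m)}_s$. Hence~\eqref{eq:decode} equals $X^{(m)}_s$, and the whole file is retrieved at rate $\beta/n$.

\subsubsection{Long Answers}
For any $n\ge2$, let $\beta=1$, and take the graph with $n$ rows and one column. Let $e_1$ be the edge with label $1$, and let $e_2$ be another edge. The answer to $\bq$ is
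\[
\bA=\sum_{x\in\mathcal T(\bq)}X^{(x)}_1\bv'_x\in\F^k,
\]
which is well defined because $\K'\subseteq\F$. The user computes
\[
\ip{\bu'_m}{\bA_{e_1}-\bA_{e_2}}=\sum_{x\in[\cM]}\Bigl(X^{(x)}_{\sigma_{e_1}(x)}-X^{(x)}_{\sigma_{e_2}(x)}\Bigr)\ip{\bu'_m}{\bv'_x}.
\]
For $x\ne m$, one of the two factors vanishes by~\eqref{eq:mv} and (P2). The term $x=m$ is $X^{(m)}_1$. The rate is $1/k$.

\subsection{Achievable Tuples}

\begin{theorem}
\label{thm:main}
Fix $n\ge2$, $\F$, and $\gamma\in(0,1)$. For all sufficiently large $\cM$ and all $\cM^{\gamma-1}\le\delta\le1$, the graph scheme has
\[
\cU\le2^{O(\sqrt{\log\cM\log\log\cM})},\qquad
\Delta\le\bigl(1+O(\log^{-2}\cM)\bigr)\delta\beta\cM,\qquad
\rMI\le\rWIL\le\kl{\beta/n}{\delta\beta/n}+O(1/\log\cM)
\]
in each of the following cases.
\begin{itemize}
\item[(a)] $\beta$ is an integer with $1\le\beta\le(\sqrt n-1)^2$, every answer is one symbol, and $\cR=\beta/n$.
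\item[(b)] $\beta=1$ and $\cR\ge2^{-O(\sqrt{\log\cM\log\log\cM})}$.
\end{itemize}
\end{theorem}

\begin{proof}
Retrievability and the rates were established above. We have $\cU\le n\log|\mathcal Q|=O(k\log^3\cM)$, with $k$ as in Lemma~\ref{lem:mv}. By Lemma~\ref{lem:offsets}, every retrieval reads at most $(1+O(\epsilon))np\cM\le(1+O(\epsilon))\delta\beta\cM$ symbols. Lemma~\ref{lem:leak} bounds the leakage.
\end{proof}

\begin{corollary}
\label{cor:opt}
Fix $n\ge2$ and $\F$, and consider one of the following settings.
\begin{itemize}
\item[(i)] The metric is MI or WIL, the rate is unrestricted, and $\theta=1/n$.
\item[(ii)] The metric is WIL and the rate is at least $\theta$, where $n\theta$ is an integer with $1\le n\theta\le(\sqrt n-1)^2$.
\end{itemize}
Fix $0<\alpha<\theta$, and let $0\le\rho\le\alpha\log\cM$. Every scheme with leakage at most $\rho$, whatever its file size, has $\Delta/\beta\ge\delta_\theta(\rho)\cM$. The graph scheme has leakage at most $\rho+o(1)$, $\Delta/\beta\le(1+o(1))\delta_\theta(\rho)\cM$, and $\cU=\cM^{o(1)}$.
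\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:access}. For (ii), note that $\kl{\cR}{\cR\delta}$ is nondecreasing in $\cR$, since it is convex, nonnegative, and zero at $\cR=0$. By~\eqref{eq:delta}, $\delta_\theta(\rho)\ge e^{-1}\cM^{-\alpha/\theta}$, so Theorem~\ref{thm:main} applies with $\gamma=(1-\alpha/\theta)/2$.
\end{proof}

\section{A Lower Bound on the Upload Cost}
\label{sec:upload}

We now show that a nearly minimal access complexity rules out queries of logarithmic length. The bound holds for all file sizes, fields, and answer functions. Since $\rMI\le\rWIL$, it covers both metrics.

\begin{theorem}
\label{thm:upload}
For every $n\ge2$ and $0<\alpha<1/n$, there is a constant $c>0$ with the following property. If $2\le\kappa\le\cM^c$, then every $(\cM,n)$ IR scheme with
\[
\rMI\le\alpha\log\cM,\qquad\Delta\le\kappa\beta\cM^{1-n\alpha},\qquad\cR\ge1/\kappa
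\]
has upload cost
\[
\cU\ge c\,\frac{(\log\cM)^{3/2}}{(\log\kappa)^{1/2}}.
\]
\end{theorem}

In particular, $\cU=\Omega(\log^{3/2}\cM)$ for constant $\kappa$, and $\cU=\omega(\log\cM)$ whenever $\kappa=\cM^{o(1)}$.

The idea is as follows. In a typical retrieval, one server receives almost all of the leakage. Its answer is short, so the other servers have to read many of the files that it regards as candidates. Since those servers know almost nothing, the candidate sets must be very diverse, which takes many queries. Step~2 below is the acyclic-set argument of index coding~\cite{BBJK}.

\begin{proof}
Put $\tau=n\alpha\log\cM$ and $\cK=2^{-\tau}\cM=\cM^{1-n\alpha}$. Implied constants depend only on $n$. As $\kappa\ge2$, every constant is at most $\kappa^{O(1)}$. We take $c$ sufficiently small in terms of $n$ and $\alpha$.

\emph{Step 1: A typical retrieval.}
Define $\imath_l=\log\bigl(\cM P_{M|\bQ_l}(M|\bQ_l)\bigr)$, so that $\sum_l\E[\imath_l]\le\tau$. For $\eta>0$ and real $z$,
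\begin{equation}
\label{eq:star}
\Pr[\exists l\colon f_l(\bQ_l,M)\ge\eta,\ \imath_l\le z]
\le\frac{2^z}\cM\sum_l\E\bigl|\{m\colon f_l(\bQ_l,m)\ge\eta\}\bigr|
\le\frac{\kappa\,2^{z-\tau}}\eta .
\end{equation}
Let $l^*$ be the first server that maximizes $\imath_l$. By~\eqref{eq:cover}, some server has $f_l(\bQ_l,M)\ge1/n$, so~\eqref{eq:star} gives $\Pr[\imath_{l^*}\le\tau-z]\le n\kappa2^{-z}$. Also, $\Pr[\imath_l\le-z]\le2^{-z}$ for every $l$.

Consider the $n$ terms $\imath_{l^*}-\tau$ and $\imath_l$, $l\ne l^*$. Integrating the two tail bounds shows that their negative parts have total expectation $O(\log\kappa)$. Their sum has expectation at most $0$. Hence their absolute values also have total expectation $O(\log\kappa)$.

Put $J=\lfloor20\kappa\rfloor+1$ and $\eta=1/(2nJ)$. For a suitable $G=O(\log\kappa)$, each of the following statements fails with probability at most $1/10$.
\begin{itemize}
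\item[(E1)] $|\imath_{l^*}-\tau|\le G$, and $|\imath_l|\le G$ for all $l\ne l^*$.
\item[(E2)] $\sum_lL_l(\bQ_l)\le10\kappa\beta$.
\item[(E3)] $\sum_l\sum_mf_l(\bQ_l,m)\le10\kappa\cK$.
\item[(E4)] $\sum_l\log(1/P_{\bQ_l}(\bQ_l))\le10\,\cU$.
\item[(E5)] Every server with $\imath_l\le G$ has $f_l(\bQ_l,M)<\eta$.
\end{itemize}
For (E1)--(E4) this is Markov's inequality. For (E5) it follows from~\eqref{eq:star}, because $\kappa2^G/\eta=\kappa^{O(1)}$ and $c$ is small. After renumbering the servers, the event $\mathcal E$ that (E1)--(E5) hold and $l^*=1$ has probability at least $1/(2n)$. Let
\[
\mathcal G=\{\bq\colon\Pr[\mathcal E\,|\,\bQ_1=\bq]\ge1/(4n)\}.
\]
Then $\Pr[\bQ_1\in\mathcal G]\ge1/(4n)$, and $|\mathcal G|\le2^{10\cU}$ by (E4).

We now define a new experiment. Draw $\bQ$ from the law of $\bQ_1$ conditioned on $\mathcal G$. Given $\bQ=\bq$, draw independent samples $(M_b,\bQ_{b,2},\ldots,\bQ_{b,n})$, $b=1,2,\ldots$, from the law of $(M,\bQ_2,\ldots,\bQ_n)$ conditioned on $\bQ_1=\bq$ and $\mathcal E$. For $l\ge2$, let
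\[
\mathcal T_{b,l}=\{m\colon f_l(\bQ_{b,l},m)\ge\eta\}.
\]
By (E1) and (E5), $M_b\notin\mathcal T_{b,l}$. Moreover, there is $\Gamma=\kappa^{O(1)}$, $\Gamma\ge1$, such that
\begin{gather}
\Pr[M_b=m\,|\,\bQ=\bq]\le\Gamma/\cK,\qquad
\bigl|\{m\colon\Pr[M_b=m\,|\,\bQ=\bq]>0\}\bigr|\le\Gamma\cK,\label{eq:leader}\\
\Pr[\bQ_{b,l}=\bq',M_b=m]\le\Gamma P_{\bQ_l}(\bq')/\cM,\qquad
|\mathcal T_{b,l}|\le\Gamma\cK.\label{eq:helper}
\end{gather}
To see~\eqref{eq:leader}, note that on $\mathcal E$ the posterior probability of $M$ at server $1$ lies between $2^{-G}/\cK$ and $2^G/\cK$, and that conditioning on $\mathcal E$ multiplies it by at most $4n$. For~\eqref{eq:helper}, the joint law of $\bQ$ and one sample is at most $16n^2$ times the original law restricted to $\mathcal E$, where the posterior probability of $M$ at server $l$ is at most $2^G/\cM$. The bound on $|\mathcal T_{b,l}|$ follows from (E3).

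\emph{Step 2: The other servers read candidates of server 1.}
Color each pair $a<b$ with the least $l\ge2$ such that $M_a\in\mathcal T_{b,l}$, and with color $1$ if there is none. We claim that no $J$ samples with distinct file indices have all their pairs colored $1$.

Suppose otherwise, and number these samples $1,\ldots,J$ in order. For each $a\in[J]$, discard the symbols of file $M_a$ that some server $l\ge2$ reads in some sample $b\ge a$. Since $M_a\notin\mathcal T_{b,l}$ for these $b$ and $l$, at most a fraction $(n-1)J\eta<1/2$ of the file is discarded. The set $\mathcal X$ of remaining symbols of the $J$ files thus has size at least $J\beta/2>10\kappa\beta$.

Fix all database symbols outside $\mathcal X$. The answer of server $1$ to $\bQ$ now determines the files $M_J,M_{J-1},\ldots,M_1$ in turn. Indeed, in sample $b$ the servers $l\ge2$ read only fixed symbols and symbols of the files $M_a$ with $a>b$. Their answers can therefore be computed, and retrievability yields file $M_b$. So an answer of at most $10\kappa\beta$ symbols, by (E2), determines all of $\mathcal X$. This is a contradiction.

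\emph{Step 3: A Ramsey argument.}
Let $r$ be an integer with $1\le r\le\sqrt{\tau/\log\kappa}$, and put $V=(nJ)^{nr}$. We use the multicolor Ramsey bound~\cite{GG}: if the pairs of a set with at least
\[
\frac{(J-1+(n-1)(r-1))!}{(J-1)!\,((r-1)!)^{n-1}}
\]
elements are colored from $[n]$, then there is a $J$-clique of color $1$ or an $r$-clique of some other color. With $z=(n-1)(r-1)$, this number is at most $\binom{J-1+z}{z}(n-1)^z\le(nJ)^z\le V$.

By~\eqref{eq:leader}, the indices $M_1,\ldots,M_V$ are distinct except with probability at most $V^2\Gamma/\cK$. This is at most $1/2$, because $\log(2V^2\Gamma)=O(r\log\kappa)=O(\sqrt c\log\cM)$. By Step~2, the first $V$ samples therefore contain an $r$-clique of some color $l\ge2$ with probability at least $1/2$. All increasing subsequences of $r$ samples have the same law. By a union bound, there is a fixed $l\ge2$ for which the event
\[
\mathcal F=\{M_a\in\mathcal T_{b,l}\text{ for all }1\le a<b\le r\}
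\]
has probability at least $\zeta=1/(2nV^r)$.

\emph{Step 4: Counting queries.}
Let $\mu$ be the law of $(M_1,\ldots,M_r)$, and put $\Lambda=2r\Gamma^{2r}/\zeta$. Call $m_b$ \emph{predictable} after $m_1,\ldots,m_{b-1}$ if $\mu(m_b|m_1,\ldots,m_{b-1})>\Lambda/\cM$. Each prefix has at most $\cM/\Lambda$ predictable continuations. The samples are independent given $\bQ$, so~\eqref{eq:leader} and~\eqref{eq:helper} yield
\[
\Pr[M_1=m_1,\ldots,M_b=m_b,\ \bQ_{b,l}=\bq']\le\Bigl(\frac\Gamma\cK\Bigr)^{b-1}\frac{\Gamma P_{\bQ_l}(\bq')}\cM .
\]
On $\mathcal F$, the query $\bq'$ leaves at most $(\Gamma\cK)^{b-1}$ possibilities for the prefix. Summing over $\bq'$, these prefixes, and their predictable continuations gives
\[
\Pr[\mathcal F\text{ and }M_b\text{ is predictable}]\le\Gamma^{2b-1}/\Lambda\le\zeta/(2r).
\]
Hence, with probability at least $\zeta/2$, none of $M_1,\ldots,M_r$ is predictable, in which case $\mu(M_1,\ldots,M_r)\le(\Lambda/\cM)^r$. The support of $\mu$ thus has at least $(\zeta/2)(\cM/\Lambda)^r$ elements. By~\eqref{eq:leader}, it has at most $|\mathcal G|(\Gamma\cK)^r$ elements. Both $\log(2/\zeta)$ and $\log(\Gamma\Lambda)$ are $O(r^2\log\kappa)$, so
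\[
10\,\cU\ge\log|\mathcal G|\ge r\bigl(\tau-\log(\Gamma\Lambda)\bigr)-\log(2/\zeta)\ge r(\tau-Cr^2\log\kappa)
\]
for some $C=C(n)\ge1$. Take $r=\lfloor\sqrt{\tau/(2C\log\kappa)}\rfloor$, which is at least $1$ for small $c$. Then $\cU\ge r\tau/20$, and the theorem follows.
\end{proof}

\section{Comparison of the Schemes}
\label{sec:comparison}

Table~\ref{tab:compare} compares the schemes at leakage $\rho=\alpha\log\cM$, where $0<\alpha<1/n$. The partition scheme uses $\cM^\alpha$ blocks~\cite[Thm.~1]{WPIR}, so with any PIR subscheme it has $\Delta/\beta\ge\cM^{1-\alpha}$.

In the two-server Scheme~1 with Bernoulli parameter $p\le1/2$, the query of a randomly chosen server has independent entries, with mean $1/2$ at the requested index and mean $p$ elsewhere. The parity of this query identifies the server. It follows that $\rMI\le\kl{1/2}{p}$ and $\Delta=1+2(\cM-1)p$. By Theorem~\ref{thm:access}, this scheme is within one symbol of the optimal access complexity under MI. Its upload cost, however, is $2(\cM-1)\HH_{\mathrm b}(p)+2\rMI\ge2(\Delta-1)$, where $\HH_{\mathrm b}$ is the binary entropy function~\cite[Thm.~2]{WPIR}.

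\begin{table}[ht]
\centering
\caption{Costs at leakage $\alpha\log\cM$, for fixed $n$ and $0<\alpha<1/n$}
\label{tab:compare}
\begin{tabular}{llllll}
\toprule
Scheme & Servers & Metric & $\cR$ & $\cU$ & $\Delta/\beta$\\
\midrule
Partition with~\cite{TSC} & $n\ge2$ & MI, WIL & $\ge1-1/n$ & $\Theta(\cM^{1-\alpha})$ & $\cM^{1-\alpha}$\\
Partition with~\cite{QP} & $n\ge2$ & WIL & $\cM^{-o(1)}$ & $2^{O((\log\log\cM)^2)}$ & $\ge\cM^{1-\alpha}$\\
Scheme~1 of~\cite{WPIR} & $n=2$ & MI & $\ge1/2$ & $\cM^{1-2\alpha+o(1)}$ & $\Theta(\cM^{1-2\alpha})$\\
Graph scheme, long answers & $n\ge2$ & MI, WIL & $\cM^{-o(1)}$ & $2^{O(\sqrt{\log\cM\log\log\cM})}$ & $\Theta(\cM^{1-n\alpha})$\\
Graph scheme, single symbols & $n\ge4$ & MI, WIL & $1/n$ & $2^{O(\sqrt{\log\cM\log\log\cM})}$ & $\Theta(\cM^{1-n\alpha})$\\
\bottomrule
\end{tabular}
\end{table}

For instance, take four servers and a WIL of $\frac15\log\cM$ bits. Partitioning reads at least $\cM^{4/5}$ symbols per retrieved symbol. The graph scheme reads $\Theta(\cM^{1/5})$ symbols, downloads four, and uploads $\cM^{o(1)}$ bits. The savings in upload are asymptotic, and we make no claim for small databases.

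\section{Conclusion}

For a fixed number of replicated servers and leakage up to $\alpha\log\cM$ with $\alpha<1/n$, we determined the asymptotically least access complexity of WPIR and attained it with a subpolynomial upload cost. Four servers suffice to do so at a constant rate. At leakage $\alpha\log\cM$ and a constant rate, the least upload cost compatible with this access complexity lies, for $n\ge4$, between $\Omega(\log^{3/2}\cM)$ and $2^{O(\sqrt{\log\cM\log\log\cM})}$. It remains open whether the methods of~\cite{QP} can narrow this gap, whether two or three servers allow a constant rate, and whether a server can list the symbols to be read without evaluating~\eqref{eq:selector} at every index.

\begin{thebibliography}{99}

\bibitem{CGKS} B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan, ``Private information retrieval,'' \emph{J. ACM}, vol.~45, no.~6, 1998.

\bibitem{SJ} H. Sun and S. A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, 2017.

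\bibitem{TSC} C. Tian, H. Sun, and J. Chen, ``Capacity-achieving private information retrieval codes with optimal message size and upload cost,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~11, 2019.

\bibitem{Yek} S. Yekhanin, ``Towards 3-query locally decodable codes of subexponential length,'' \emph{J. ACM}, vol.~55, no.~1, 2008.

\bibitem{Efr} K. Efremenko, ``3-query locally decodable codes of subexponential length,'' \emph{SIAM J. Comput.}, vol.~41, no.~6, 2012.

\bibitem{DG} Z. Dvir and S. Gopi, ``2-server PIR with subpolynomial communication,'' \emph{J. ACM}, vol.~63, no.~4, 2016; arXiv:1407.6692.

\bibitem{QP} ``Quasipolynomial-size private simultaneous messages, improved PIR and LDC,'' arXiv:2612.15483, Dec. 2026.

\bibitem{WdW} S. Wehner and R. de Wolf, ``Improved lower bounds for locally decodable codes and private information retrieval,'' in \emph{Proc. ICALP}, 2005.

\bibitem{ZYES} Y. Zhang, E. Yaakobi, T. Etzion, and M. Schwartz, ``On the access complexity of PIR schemes,'' arXiv:1804.02692, 2018.

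\bibitem{BIM} A. Beimel, Y. Ishai, and T. Malkin, ``Reducing the servers' computation in private information retrieval: PIR with preprocessing,'' \emph{J. Cryptology}, vol.~17, no.~2, 2004.

\bibitem{HR} A. Henzinger and S. Ragavan, ``Doubly-efficient private information retrieval from modular forms,'' arXiv:2611.11859, 2026.

\bibitem{CK} H. Corrigan-Gibbs and D. Kogan, ``Private information retrieval with sublinear online time,'' in \emph{Proc. EUROCRYPT}, 2020.

\bibitem{WPIR} H.-Y. Lin, S. Kumar, E. Rosnes, A. Graell i Amat, and E. Yaakobi, ``Weakly-private information retrieval,'' in \emph{Proc. IEEE ISIT}, 2019; arXiv:1901.06730.

\bibitem{WPIRj} H.-Y. Lin, S. Kumar, E. Rosnes, A. Graell i Amat, and E. Yaakobi, ``Multi-server weakly-private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~2, 2022; arXiv:2007.10174.

\bibitem{TDG} R. R. Toledo, G. Danezis, and I. Goldberg, ``Lower-cost $\epsilon$-private information retrieval,'' \emph{Proc. Privacy Enhancing Technol.}, no.~4, 2016.

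\bibitem{STL} I. Samy, R. Tandon, and L. Lazos, ``On the capacity of leaky private information retrieval,'' in \emph{Proc. IEEE ISIT}, 2019.

\bibitem{QZTL} C. Qian, R. Zhou, C. Tian, and T. Liu, ``Improved weakly private information retrieval codes,'' in \emph{Proc. IEEE ISIT}, 2022.

\bibitem{ZHZT} W. Zhao, Y.-S. Huang, R. Zhou, and C. Tian, ``Weakly private information retrieval from heterogeneously trusted servers,'' arXiv:2402.17940, 2024.

\bibitem{ASPK} C. Anand, J. Seshadri, P. Krishnan, and G. R. Kurri, ``Converse bounds for Sun-Jafar-type weak private information retrieval,'' arXiv:2601.10643, 2026.

\bibitem{Gro} V. Grolmusz, ``Superpolynomial size set-systems with restricted intersections mod 6 and explicit Ramsey graphs,'' \emph{Combinatorica}, vol.~20, no.~1, 2000.

\bibitem{BGIK} E. Boyle, N. Gilboa, Y. Ishai, and V. I. Kolobov, ``Information-theoretic distributed point functions,'' in \emph{Proc. Conf. Inf.-Theoretic Cryptography}, 2022.

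\bibitem{ABL} B. Alon, A. Beimel, and O. Lasri, ``Simplified PIR and CDS protocols and improved linear secret-sharing schemes,'' Cryptology ePrint Archive, Paper 2024/1599.

\bibitem{ISW} Y. Ishai, E. Shi, and D. Wichs, ``PIR with client-side preprocessing: Information-theoretic constructions and lower bounds,'' Cryptology ePrint Archive, Paper 2024/976.

\bibitem{SWZ} J. Singh, Y. Wei, and V. Zikas, ``Information-theoretic multi-server private information retrieval with client preprocessing,'' in \emph{Proc. TCC}, 2024.

\bibitem{BBJK} Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~3, 2011.

\bibitem{GG} R. E. Greenwood and A. M. Gleason, ``Combinatorial relations and chromatic graphs,'' \emph{Canad. J. Math.}, vol.~7, 1955.

\end{thebibliography}

\end{document}
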